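# A Note on the Error Bound for Benders Decomposition with Node Aggregation

Claude

*Autonomous unpublished manuscript*

In [7], Shapiro applies Benders' method to capacitated plant location with the customers of each subproblem merged into groups. He proves that if merging lowers no unit cost by more than $\varepsilon$, and the method stops on a non-binding cut, then its best solution is within $\varepsilon$ times total demand of the optimum. His argument rewrites the error in terms of reduced costs and uses complementary slackness twice. This note replaces that argument by one chain of inequalities, in which the cut is evaluated on the aggregated problem, where it is exact.

The ingredients are standard. Controlling aggregation error through a uniform bound on the change in costs is an idea of Geoffrion [4], [5] and Zipkin [9]. Cuts from feasible but non-optimal dual solutions are studied by Zakeri, Philpott and Ryan [8] and, for transportation subproblems, by Fang et al. [2]. None of their results is assumed here. We use only the duality theorem [6, Chapter 7]: if a linear program has an optimal solution, then so does its dual, and the two optimal values are equal.

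We begin with the model and the method, both taken from [7]. Plants $i=1,\ldots,m$ have capacities $K_i\ge 0$, and customers $j=1,\ldots,n$ have demands $d_j\ge 0$. Write $D=\sum_j d_j$ and assume $\sum_i K_i\ge D$, so that the following problem is feasible:

$$
\begin{aligned}
R=\min\ & F(x,y)=\sum_{i,j}c_{ij}x_{ij}+\sum_i f_iy_i\\
\text{s.t. } & \sum_i x_{ij}=d_j \qquad \text{for all } j\\
& \sum_j x_{ij}\le K_iy_i \qquad \text{for all } i\\
& x_{ij}\ge 0,\quad y_i\in\{0,1\}.
\end{aligned}
\tag{1}
$$

(Line (1d) of [7] reads $y_i\ge0$, but the master problem there shows that zero-one variables are meant.)

A *cut* is a function

$$
L(y)=\sum_j u_jd_j+\sum_i (f_i-v_iK_i)y_i,
\qquad\text{where } u_j-v_i\le c_{ij},\ \ v_i\ge 0 \ \text{ for all } i,j.
\tag{2}
$$

The method starts from any finite, nonempty list of cuts. With the current list $L_1,\ldots,L_T$, an iteration first finds an optimal solution $\tilde y$ of the master problem

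$$
V=\min\Big\{\max_t L_t(y)\ :\ y\in\{0,1\}^m,\ \sum_i K_iy_i\ge D\Big\}.
\tag{3}
$$

It then chooses a partition $N_1,\ldots,N_S$ of the customers, which may change from one iteration to the next, and sets

$$
\bar d_s=\sum_{j\in N_s}d_j,\qquad \bar c_{is}=\min_{j\in N_s}c_{ij}.
$$

These data define the dual pair of linear programs

$$
\min\Big\{\sum_{i,s}\bar c_{is}w_{is}\ :\ \sum_i w_{is}=\bar d_s,\ \ \sum_s w_{is}\le K_i\tilde y_i,\ \ w_{is}\ge 0\Big\},
\tag{$\mathrm{TP}_A$}
$$

$$
\max\Big\{\sum_s p_s\bar d_s-\sum_i q_iK_i\tilde y_i\ :\ p_s-q_i\le \bar c_{is},\ \ q_i\ge 0\Big\}.
\tag{$\mathrm{TD}_A$}
$$

The feasible set of $(\mathrm{TP}_A)$ is bounded, and it is nonempty because the open capacity covers the demand. Hence both programs have optimal solutions. Any such solutions, $\tilde w$ and $(\tilde p,\tilde q)$, are disaggregated by

$$
\tilde x_{ij}=\tilde w_{is}\,\frac{d_j}{\bar d_s},\qquad \tilde u_j=\tilde p_s,\qquad \tilde v_i=\tilde q_i\qquad (j\in N_s),
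\tag{4}
$$

with $\tilde x_{ij}=0$ if $\bar d_s=0$. The solution $(\tilde x,\tilde y)$ is recorded. Since $\tilde p_s-\tilde q_i\le\bar c_{is}\le c_{ij}$ for $j\in N_s$, the pair $(\tilde u,\tilde v)$ defines a cut, namely

$$
\tilde L(y)=\sum_s\tilde p_s\bar d_s+\sum_i(f_i-\tilde q_iK_i)y_i .
$$

If $\tilde L(\tilde y)\le V$, this cut is *non-binding* and the method stops. Otherwise it joins the list and a new iteration begins.

The lemma below contains the routine facts that the method produces feasible solutions and lower bounds. They are also needed in [7], and we prove them for completeness.

**Lemma 1:** At every iteration, $(\tilde x,\tilde y)$ is feasible in (1), and $V\le R$.

**Proof:** Summing (4) gives

$$
\sum_i\tilde x_{ij}=d_j,\qquad \sum_{j\in N_s}\tilde x_{ij}=\tilde w_{is}.
\tag{5}
$$

Thus $\tilde x\ge0$ meets every demand and ships the same total from each plant as $\tilde w$, which proves feasibility. Now let $(x,y)$ be optimal in (1). Then $\sum_iK_iy_i\ge D$, and every cut (2) satisfies

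$$
L(y)\le\sum_{i,j}(u_j-v_i)x_{ij}+\sum_i f_iy_i\le F(x,y)=R .
$$

Taking this $y$ in (3) gives $V\le R$. ||

We can now prove the error bound. The statement includes Theorem 1 of [7], which assumes (6) at every iteration.

**Theorem 1:** Let $\varepsilon\ge0$. Suppose the method stops on a non-binding cut, and the last partition satisfies

$$
c_{ij}-\varepsilon\le\bar c_{is}\qquad\text{for all } i,\ s \text{ and } j\in N_s.
\tag{6}
$$

Then the last recorded solution, and hence the best one, costs at most $R+\varepsilon D$.

**Proof:** At the last iteration,

$$
\begin{aligned}
F(\tilde x,\tilde y)-\varepsilon D
&=\sum_{i,j}(c_{ij}-\varepsilon)\tilde x_{ij}+\sum_i f_i\tilde y_i
&&\text{by (5)}\\
&\le\sum_{i,s}\bar c_{is}\tilde w_{is}+\sum_i f_i\tilde y_i
&&\text{by (6) and (5)}\\
&=\tilde L(\tilde y)
&&\text{by duality of } (\mathrm{TP}_A) \text{ and } (\mathrm{TD}_A)\\
&\le V\le R
&&\text{by the stopping rule and Lemma 1.}\quad ||
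\end{aligned}
$$

The only earlier proof of this theorem known to us is the one in the working paper [7]. It was not long, and the saving is easy to itemize. That proof also uses Lemma 1 and the stopping rule. It then applies complementary slackness to the plants with $\tilde v_i>0$ and makes two further substitutions, in order to bound the error by $\sum_{i,j}(c_{ij}-\tilde u_j+\tilde v_i)\tilde x_{ij}$. Finally, it passes from the positive flows of $\tilde x$ to those of $\tilde w$ and applies complementary slackness again to bound each term.

The chain above needs neither slackness condition, no reduced costs, and no distinction between zero and positive variables. The dual solution enters it only through its objective value. No stronger tool has been substituted, since equality of the two optimal values is the fact from which complementary slackness is derived.

The bound $\varepsilon D$ cannot be lowered by any constant factor. Take $m=n$, $K_i=d_j=1$, $f_i=0$, $c_{ii}=0$, and $c_{ij}=\varepsilon>0$ for $i\ne j$. Put all customers in one group and start from the cut with $u=0$, $v=0$. Every plant must open, every $\bar c_{i1}$ is zero, and $\tilde L(\tilde y)=V=R=0$. The method therefore stops at once with $\tilde x_{ij}=1/n$, at a cost of $(1-1/n)\,\varepsilon D$.

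A last remark concerns convergence. Shapiro observes that the usual extreme point argument does not apply to this method, and suggests solving an unaggregated subproblem from time to time. If all cuts are retained, termination does not require this. By the duality step above, which holds at every iteration, the number $\tilde L(\tilde y)$ depends only on $\tilde y$ and the partition. If that pair occurs a second time, the new cut agrees at $\tilde y$ with a cut already in (3), so $\tilde L(\tilde y)\le V$ and the method stops. There are finitely many such pairs, so it always stops. This is the familiar non-repetition argument for a finite set of master solutions (Geoffrion [3]), combined with a count of partitions like the one Biel and Johansson [1] use for cut aggregation.
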